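# Breaking the Sample-Randomness-Computation Trilemma in Replicable Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator is list replicable if, for each data distribution, its output almost always lies in a short list of accurate answers. For estimating a $d$-dimensional mean to $\ell_\infty$ error $\varepsilon$, the known polynomial-time estimators with polynomial lists use about $d^2/\varepsilon^2$ samples. We show that the correct exponent of $d$ is one. For every $\eta>0$ we give a deterministic polynomial-time estimator with a polynomial list and $O(d^{1+\eta}/\varepsilon^2)$ samples. For independent coins, fixed confidence and list size $k$ with $\log^{3/2}d\le\log k\le d/\log d$, we attain the optimal sample size $\Theta(d/(\varepsilon^2\log k))$ in almost linear time. Both results come from an explicit rounding scheme that is stable in Euclidean norm, up to a factor $d^\eta$, and needs only $O(\log d)$ random bits. No advice or complexity assumption is used. The scheme resembles the spread-then-subsample design that Chen, Kairouz and Özgür introduced for private, communication-limited estimation.

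## 1 Introduction

A statistical procedure is easier to audit when repeating it on fresh data returns exactly the same answer. Replicable algorithms achieve this by sharing a random seed between runs [2]. List-replicable algorithms share nothing, and promise instead that all runs land in one short list [3, 4]. The notions are closely related, since an $\ell$-bit seed leads to a list of size $2^\ell$. Ideally an estimator would use few samples, few shared bits, and little time.

These goals pull against each other. Suppose we round each coordinate of an empirical mean to a grid of width $\varepsilon$. With $n$ samples, about $d/(\varepsilon\sqrt n)$ coordinates are close enough to a boundary to be undecided, and each one doubles the list. A polynomial list then calls for roughly $d^2/\varepsilon^2$ samples. Rounding all coordinates jointly makes replicability possible with about $d/\varepsilon^2$ samples, but the published methods take exponential time [7, 8]. Speed alone would not be enough, because a method with a $\mathrm{poly}(d)$-bit seed gives no useful bound on the list.

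This paper obtains all three properties together. It answers the following question, up to an arbitrarily small loss in the exponent: *how many samples does a polynomial-time estimator need if its answers must lie in a list of size $k$?*

### 1.1 Problem Formulation

The estimator receives $n$ independent vector samples from an unknown distribution $P$ on $[0,1]^d$, where $d\ge2$, and estimates the mean $\mu$. The coordinates may be correlated. The case where $P$ is a product distribution on $\{0,1\}^d$ is called *independent coins*.

**List replicability.** An estimator is $(k,\varepsilon,\delta)$-list replicable if every $P$ has a set $\mathcal L_P$ of at most $k$ points, each within $\varepsilon$ of $\mu$ in $\ell_\infty$, that contains the output with probability at least $1-\delta$. The probability includes any private coins, so the list may not depend on them.

**Replicability.** An estimator is $\rho$-replicable with $\ell$ shared bits if two runs on independent samples, with the same uniform seed $s\in\{0,1\}^\ell$, agree with probability at least $1-\rho$.

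Inputs are rational. Running times count bit operations and omit a factor polynomial in the length of a single input number. We write $\log$ for base two, $\|\cdot\|$ for the Euclidean norm, and $C$ for absolute constants.

### 1.2 Relation to Prior Work

Dixon, Pavan, Vander Woude and Vinodchandran [3] obtain list size $d+1$ from $O(d^2\varepsilon^{-2}\log(d/\delta))$ samples. They prove that no smaller list is possible when $\varepsilon$ and $\delta$ are small. They also obtain replicability with logarithmically many shared bits, again at quadratic cost in $d$, using shifted grids as in [12]. Vander Woude et al. [5] extend the upper bound to larger lists. They show that partitions designed for worst-case $\ell_\infty$ perturbations cannot do substantially better.

| Estimator | List size | Samples, in units of $\varepsilon^{-2}$ | Time |
|---|---|---|---|
| [3] | $d+1$ | $\tilde O(d^2)$ | polynomial |
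| [5] | $k$ | $\tilde O(d^2/\log^2k)$ | polynomial |
| Theorem 3.1 | $k\ge d^{O(1/\sqrt\eta)}$ | $O(d^{1+\eta}/\log k)$ | polynomial, deterministic |
| Theorem 3.2 (independent coins) | $\log^{3/2}d\le\log k\le d/\log d$ | $\Theta(d/\log k)$ | almost linear |

*Table 1: List-replicable estimation from vector samples at fixed confidence.*

The statistical price of a list of size $k$ is the subject of a recent preprint of Chen, Bastan, Pavan and Vinodchandran [6]. We claim no priority for purely statistical statements, including our lower bound, which is proved for completeness. Our contribution is computational. To our knowledge, no polynomial-time estimator with a polynomial list and $d^{2-\Omega(1)}$ vector samples was known.

With unrestricted shared randomness, the sample complexity of replicable estimation is $\tilde\Theta(d/(\varepsilon^2\rho^2))$ [7, 8]; see also [9]. Hopkins et al. [7] relate this problem to tilings of small surface area, such as the spherical cubes of [10, 11], and ask for efficient constructions. They also give an efficient algorithm that tosses individual coins adaptively. It concentrates its tosses on a few hard coins, so it does not save vector samples.

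Newman's argument [13] can shorten a long seed by fixing a table of sampled seeds. The table must then be supplied as advice, since otherwise the list depends on it. Avoiding this is the main difficulty here. A related trade-off between randomness and accuracy in differential privacy is studied in [14].

### 1.3 Our Contributions and Techniques

- We give an explicit rounding scheme with an $O(\log d)$-bit seed that separates $x$ and $y$ with probability $O(d^\eta\|x-y\|)$ plus an arbitrarily small constant (Theorem 2.1). With $O(\log^{3/2}d)$ bits, the factor $d^\eta$ disappears.
- We deduce the list-replicable estimators of Table 1 (Theorems 3.1 and 3.2), and replicable estimators with few shared bits (Corollary 4.1).

Our scheme has a parallel in the work of Chen, Kairouz and Özgür [1]. They encounter a similar quadratic loss when a privacy mechanism and a quantizer are applied separately. Their scheme SQKR spreads a vector evenly over a redundant tight frame, subsamples the coefficients with a few public coins, and applies the lossy step once to the whole subsample. Their second scheme exploits a recursive block structure.

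We spread and subsample a different vector: the square root of a probability distribution over candidate roundings. Our frame spreads each entry over $L$ dyadic scales. Subsampling then increases the squared sensitivity by only a factor $1+O(1/L^2)$, so it can be repeated up a binary tree. The discontinuous choice of a single candidate is made once, at the root.

Several ingredients have earlier sources. The sine profile appears in [10, 11], and the frame calculation is a discrete form of the IMS localization formula [15]. Sampling by random thresholds with reweighting appears in [16], and merging weighted samples along a tree in [17]. Recycling seeds through expanders follows [18, 19]. The final selection is the correlated sampler of [20, 21], with limited independence.

## 2 Rounding with a Short Seed

**Theorem 2.1.** *Let $L\ge64$ be an integer and let $\rho\in(0,1/2]$. There are maps $R_s:\mathbb Q^d\to\mathbb Z^d$, indexed by seeds of length*
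$$\ell=O\big(L\log d+\log(1/\rho)\big),$$
*such that $\|R_s(x)-x\|_\infty\le1$ for all $s$ and $x$, and, for all $x,y$,*
$$\Pr_s[R_s(x)\ne R_s(y)]\le C(d/\rho)^{C/L^2}\|x-y\|+\rho .$$
*A single deterministic algorithm computes $R_s(x)$ from $(L,\rho,s,x)$ in time $d\,2^{O(L)}(d/\rho)^{O(\log L/L)}\rho^{-1/2}$.*

For constant $L$ and $\rho$, all seeds can be enumerated in polynomial time. Coordinatewise rounding satisfies such a bound with $\|x-y\|_1$ in place of $\|x-y\|$. For sampling noise, that is worse by a factor $\sqrt d$.

### 2.1 Recursively Subsampled Frame Rounding

The scheme maintains a few weighted candidates whose weights vary continuously with the input. Candidates occupy numbered slots, which we call colors. An extra symbol $\bot$ holds the weight of failure.

**Definition 2.1.** A *soft rounding* of $\mathbb R^r$ with $N$ colors assigns to each seed:

- a Lipschitz map $\psi=(\psi_1,\dots,\psi_N,\psi_\bot)$ from $\mathbb R^r$ to nonnegative unit vectors, whose entries are called *amplitudes*;
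- *labels* $z_a:\mathbb R^r\to\mathbb Z^r$ for $a\in[N]$, with $\|z_a(x)-x\|_\infty\le1$, such that $z_a$ is locally constant on $\{\psi_a>0\}$.

It has *failure* at most $f$ if $\mathbb E_s\psi_\bot(x)^2\le f$ for every $x$. It has *energy* at most $\Gamma$ if, along every line $x+\tau v$,
$$\mathbb E_s\|\dot\psi\|^2\le\Gamma\|v\|^2\quad\text{for almost every }\tau,$$
where the dot denotes $d/d\tau$.

Fix the parameters
$$K=2^L,\qquad \gamma=K^{-6},\qquad M=K^{31},\qquad T=76L,\qquad D=2L^2 .$$

**One coordinate.** Use two colors, with amplitudes $|\cos(\pi x/2)|$ and $|\sin(\pi x/2)|$, and set $\psi_\bot=0$. The labels are the nearest even integer and the nearest odd integer. The energy is $\pi^2/4$ and the failure is zero.

**Merging.** Given a soft rounding of $\mathbb R^r$, apply it to both halves of $x\in\mathbb R^{2r}$ *with the same seed*, and take the tensor product of the amplitude vectors. The new colors are pairs of colors, with concatenated labels. The new $\psi_\bot$ is the norm of all entries that involve $\bot$.

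**Spreading and subsampling.** Merging squares the number of colors, and this step brings it back to $M$. Define
$$g(y)=\sqrt{2/L}\,\sin(\pi y/L)\ \text{ on }[0,L],\qquad g(y)=0\ \text{ elsewhere}.$$
The sines and cosines of $L$ equally spaced angles sum to zero. Hence
$$\sum_{t\in\mathbb Z}g(t+y)^2=1,\qquad \sum_{t\in\mathbb Z}(gg')(t+y)=0,\qquad \sum_{t\in\mathbb Z}g'(t+y)^2=\frac{\pi^2}{L^2},\tag{1}$$
where the last two identities are for $y\notin\mathbb Z$. Put $y_a=\log(\gamma\psi_a^2)$. The coefficients $\psi_a\,g(t+y_a)$, for $t\in\mathbb Z$, spread $\psi_a$ over $L$ scales and preserve its norm.

We sample one scale for each old color $a\in[N]$ and each new color $j\in[M]$. Identify colors with elements of $\mathbb F_{2^T}$, and draw independent uniform polynomials $\alpha,\beta$ of degree at most two. Let $t_{aj}$ be the position of the first 1 in the $T$-bit string $\alpha(j)+a\beta(j)$. Thus $\Pr[t_{aj}=t]=2^{-t}$ for $1\le t\le T$. Set
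$$\varphi_{aj}=\sqrt{2^{t_{aj}}/M}\;\psi_a\,g(t_{aj}+y_a),$$
with $\varphi_{aj}=0$ if the string is zero or $\psi_a=0$.

Color $j$ takes the label of the color $a$ that maximizes $\varphi_{aj}$, with ties broken by index. Let $\chi_j$ be the largest of the numbers $(\varphi_{aj})_a$ minus the second largest, so that $\chi_j$ vanishes whenever the winner changes. Put $\chi_\bot=\sqrt{\psi_\bot^2+\gamma}$. The new amplitude vector is $\chi/\|\chi\|$.

**Repair.** Merging can double the failure, so we periodically reduce it. Take a regular expander on the current seeds with degree $2^{O(L)}$ and all nontrivial normalized eigenvalues at most $K^{-2}$ in absolute value. Choose a uniform vertex and $D$ pairwise independent uniform edge indices. Let $s_1,\dots,s_D$ be the corresponding neighbors.

The new colors are pairs $(i,a)$, with labels inherited from seed $s_i$. Set
$$\chi_{(i,a)}=\frac{\psi^{s_i}_a}{\sqrt D},\qquad u=\Big(\frac1D\sum_i(\psi_\bot^{s_i})^2\Big)^{1/2},\qquad \chi_\bot=\Big(u-\frac1L\Big)_+ .$$
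The new amplitude vector is again $\chi/\|\chi\|$.

**Recursion and selection.** Pad the dimension to $2^h$, where $h=\lceil\log d\rceil$. Starting from one coordinate, perform $h$ levels, each consisting of a merge followed by subsampling. Repair after every $L$-th level and after the last level. Then repair another $\lceil\log(1/\rho)/(2L)\rceil$ times. Finally, select one label by correlated sampling from the squared amplitudes.

Each level adds only $O(L)$ bits to the seed, because all its nodes share their randomness. This is harmless since energy is additive, and linearity of expectation needs no independence. Appendix A gives the analysis.

## 3 Mean Estimation

**Theorem 3.1.** *For every $\eta\in(0,1]$ there is $c=O(\eta^{-1/2})$ with the following property. For $d^c\le k\le2^d$ and $\varepsilon,\delta\in(0,1)$, there is a deterministic $(k,\varepsilon,\delta)$-list replicable estimator for all distributions on $[0,1]^d$ that uses*
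$$n=O_\eta\!\left(\frac{d^{1+\eta}\log(2/\delta)}{\varepsilon^2\log k}\right)$$
*samples and time polynomial in $n$ and $d$.*

*Moreover, if $\varepsilon\le1/16$, $\delta\le1/2$ and $8\ln(8k)<d$, then every $(k,\varepsilon,\delta)$-list replicable estimator needs $n=\Omega(d/(\varepsilon^2\log(2k)))$. This holds even for independent coins, with unlimited time and private randomness.*

The dependence on $k$ has the same form as the rate $d/(nb)$ for $b$-bit messages in [1], with $\log k$ in place of $b$.

### 3.1 Voting over Seeds

Split the sample into batches. For each seed in turn, round all the batch means, and stop as soon as three quarters of the results agree. Some seed will pass this test, and each seed has at most one answer that is likely to pass. For larger $k$, apply the procedure separately to blocks of coordinates. Appendix B contains the proof.

The procedure uses only a mean squared error bound (Lemma B.1). It therefore applies to other estimators as well. Applied to SQKR on disjoint groups of clients, for instance, it is post-processing and needs no further privacy budget or communication per client.

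### 3.2 Application to Independent Coins

For independent coins we can dispense with voting. We sample from the soft rounding with private coins and bound the entropy of the result.

**Theorem 3.2.** *Fix $\delta\in(0,1/2]$. There is $c_\delta$ such that, for $k\ge d^{c_\delta}$ and $\varepsilon\in(0,1)$, independent coins have a polynomial-time $(k,\varepsilon,\delta)$-list replicable estimator with*
$$n=O_\delta\!\left(\frac1{\varepsilon^2}\Big(\frac{d}{\log k}\,2^{c_\delta\log^3d/\log^2k}+\log d\Big)\right).$$
*In particular, suppose that $d$ is large, $\varepsilon\le 1/16$ and $\log^{3/2}d\le\log k\le d/\log d$. Then the optimal sample size $\Theta_\delta(d/(\varepsilon^2\log k))$ is attained in time $O(nd)+d^{1+o(1)}$.*

The proof is in Appendix C.

## 4 Role of Shared Randomness

Runs that share a seed can simply round the empirical mean.

**Corollary 4.1.** *For every fixed $\eta>0$, there are polynomial-time $\rho$-replicable estimators for distributions on $[0,1]^d$, with $\ell_\infty$ error at most $\varepsilon$ except with probability $\delta$, that use either of the following.*

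1. *$O_\eta(\log(d/\rho))$ shared bits and $O\big((d/\rho)^\eta\,d/(\varepsilon\rho)^2+\log(1/\delta)/\varepsilon^2\big)$ samples.*
2. *$O(\log^{3/2}(d/\rho))$ shared bits and $O\big(d/(\varepsilon\rho)^2+\log(1/\delta)/\varepsilon^2\big)$ samples.*

*Moreover, any rounding family with the two guarantees of Theorem 2.1, with $\rho\le1/20$ and any finite coefficient of $\|x-y\|$, has $\ell\ge\log(d+1)$.*

The second sample bound matches the lower bound $\tilde\Omega(d/(\varepsilon\rho)^2)$ of [7], which allows unlimited shared randomness. The last statement shows that for constant $L$, the seed length in Theorem 2.1 is optimal up to a constant factor. See Appendix D.

## 5 Conclusion

Polynomial time and a polynomial list are compatible with a nearly linear number of samples. Two gaps remain. Our polynomial list has size $d^{O(1/\sqrt\eta)}$, rather than the minimum $d+1$. Also, we remove the factor $d^\eta$ only for lists of size at least $2^{\Omega(\log^{3/2}d)}$. The constants in the construction are very large, and we make no claim of practical efficiency.

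## Appendix A. Proof of Theorem 2.1

### A.1 The Soft Rounding

The following claims describe one operation applied to a soft rounding with $N$ colors, energy at most $\Gamma$ and failure at most $f$. Each operation produces a soft rounding. All claims are proved in Appendix E.

**Claim A.1.** *Merging gives $N^2$ colors, energy at most $\Gamma$ and failure at most $2f$. It adds no seed bits.*

**Claim A.2.** *If $N\le K^{63}$, subsampling gives $M$ colors, energy at most $(1+84/L^2)\Gamma$ and failure at most $(1+6\gamma)(f+\gamma)$. It adds $6T$ seed bits.*

**Claim A.3.** *If $f\le K^{-4}$, repair gives $DN$ colors, energy at most $\Gamma/(1-2/L)$ and failure at most $f/K^2$. It adds $O(L)$ seed bits.*

We check these hypotheses along the recursion. Since $L\ge64$, we have $D^4\le K$. Each subsampling step therefore receives at most $(DM)^2\le K^{63}$ colors.

One level increases the failure to at most $3f+2\gamma$, so it at most triples $f+\gamma$. Starting from $f\le\gamma$, at most $L$ levels give
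$$f\le2\cdot3^L\gamma\le K^2\gamma=K^{-4}.$$
A repair then restores $f\le\gamma$. The additional repairs at the root bring the failure below $\rho$.

There are $\nu\le\log(d/\rho)/L+3$ repairs in total. The final soft rounding therefore satisfies
$$\Gamma\le\frac{\pi^2}4\exp\Big(\frac{84h}{L^2}+\frac{3\nu}L\Big)\le C(d/\rho)^{C/L^2},\qquad f\le\rho,\tag{2}$$
$$\ell=O\big(L\log d+\log(1/\rho)\big),\qquad N\le2^{O(L)}\rho^{-O(\log L/L)}.\tag{3}$$

Let $p_s(x)$ be the distribution that gives mass $\psi_a(x)^2$ to the pair $(a,z_a(x))$ and mass $\psi_\bot(x)^2$ to $\bot$. Let $\Psi_s(x)$ be its entrywise square root.

**Claim A.4.** *For all $x,y$, we have $\mathbb E_s\|\Psi_s(x)-\Psi_s(y)\|^2\le\Gamma\|x-y\|^2$.*

**Claim A.5.** *In time $d\,2^{O(L)}(d/\rho)^{O(\log L/L)}$ one can compute a distribution $\tilde p_s(x)$ with $\|\tilde p_s(x)-p_s(x)\|_1\le\rho$. It has one label per color, and each label is within distance $1$ of $x$ in $\ell_\infty$. Its masses are multiples of $1/B$, for a fixed power of two $B=O(N/\rho)$.*

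### A.2 Selection

Use the soft rounding above with $\rho/100$ in place of $\rho$. Treat $\bot$ as a color with label $\bot$, and add empty colors until their number $N_1$ is a power of two.

Draw $J=N_1\lceil8/\sqrt\rho\,\rceil$ trials $(a_j,u_j)$, uniform on $[N_1]\times[B]$ and 5-wise independent. A random polynomial of degree at most four over a binary field supplies them from $O(L+\log(1/\rho))$ further seed bits. A trial is accepted at $x$ if $u_j/B$ is at most the mass of color $a_j$ in $\tilde p_s(x)$. Return the label of the first accepted trial, or $\bot$ if there is none.

Fix the earlier part of the seed. Each trial is accepted with probability $1/N_1$. A sum of 4-wise independent indicators with mean $m$ has fourth central moment at most $m+3m^2$. It is therefore zero with probability at most $\min(1,4/m^2)$.

Let $E_j$ be the event that no trial before $j$ is accepted at $x$. Conditionally on any value of trial $j$, the event $E_j$ has probability at most $\min(1,4N_1^2/(j-1)^2)$. These bounds sum over $j$ to at most $5N_1$.

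Call a trial *discordant* if it is accepted at exactly one of $x$ and $y$, or at both with different labels. Each trial is discordant with probability at most $\|\tilde p_s(x)-\tilde p_s(y)\|_1/N_1$. If the returned values differ, then the first trial $j$ accepted at either point is discordant, and $E_j$ holds. Thus the values differ with probability at most
$$5\|\tilde p_s(x)-\tilde p_s(y)\|_1 .$$
In the same way, $\bot$ is returned at $x$ with probability at most $5\tilde p_s(x)(\bot)+\rho/16$.

Define $R_s(x)$ to be the returned label, with $\bot$ replaced by $\lfloor x\rfloor$. The accuracy guarantee always holds. By Cauchy–Schwarz, $\|p_s(x)-p_s(y)\|_1\le2\|\Psi_s(x)-\Psi_s(y)\|$. Averaging over the seed and using Claims A.4 and A.5 gives
$$\Pr[R_s(x)\ne R_s(y)]\le10\sqrt\Gamma\,\|x-y\|+\frac\rho{10}+\frac\rho{10}+\frac\rho{16}.$$
Together with (2), (3) and the cost of the $J$ trials, this proves the theorem. ∎

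## Appendix B. Proof of Theorem 3.1

### B.1 Achievability

**Lemma B.1.** *Suppose that maps $R_s$, $s\in\{0,1\}^\ell$, satisfy $\|R_s(x)-x\|_\infty\le1$ and $\Pr_s[R_s(x)\ne R_s(y)]\le A\|x-y\|+1/20$, where $A\ge1$. Let $Y$ satisfy $\mathbb E\|Y-\theta\|^2\le\sigma^2$, and let $\Delta\ge30A\sigma$. There is a deterministic procedure that takes $m=O(\ell+\log(2/\delta))$ independent copies of $Y$ and makes at most $2^\ell m$ rounding calls. With probability at least $1-\delta$, its output lies in a list of at most $2^\ell$ points. The list depends only on the law of $Y$, and all its points are within $2\Delta$ of $\theta$ in $\ell_\infty$.*

*Proof.* For each seed in lexicographic order, compute $R_s(Y_i/\Delta)$ for $i\in[m]$. If some value $z$ occurs at least $3m/4$ times, output $\Delta z$ and stop. Define
$$\mathcal L=\{\Delta z:\ \Pr[R_s(Y/\Delta)=z]>1/2\text{ for some }s\}.$$
Each seed contributes at most one point. Since $\Pr[\|Y-\theta\|>\Delta]\le1/900$, every point of $\mathcal L$ is produced by some outcome with $\|Y-\theta\|\le\Delta$. It is therefore within $2\Delta$ of $\theta$ in $\ell_\infty$.

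Two independent copies, rounded with a common random seed, disagree with probability at most $A\sqrt2\sigma/\Delta+1/20<1/10$. So some seed has collision probability at least $0.9$, and hence has a value of probability at least $0.9$. By Hoeffding's inequality, this seed passes the test except with probability $e^{-m/32}$.

Next fix a seed and an index $i$. Condition on copy $i$ producing a value of probability at most $1/2$. For $m\ge4$, that value occurs $3m/4$ times with probability at most $e^{-m/32}$. The total failure probability is thus at most $(2^\ell m+1)e^{-m/32}$, which is at most $\delta$ for the stated $m$. ∎

Apply Theorem 2.1 with $\rho=1/20$ and $L=O(\eta^{-1/2})$. In every dimension up to $d$ we then have $A^2=O(d^{\eta/2})$ and $\ell\le c\log d$, with $c=O(\eta^{-1/2})$.

Split the coordinates into at most $b=\lfloor\log k/(c\log d)\rfloor$ blocks of size at most
$$d'=\lceil d/b\rceil=O_\eta(d\log d/\log k).$$
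On one block, the mean of $n_0$ samples has $\sigma^2\le d'/n_0$. Apply the lemma to each block with $\Delta=\varepsilon/2$, $n_0=\lceil3600A^2d'/\varepsilon^2\rceil$ and failure probability $\delta/b$. All blocks can use the same samples.

The product of the lists has size at most $2^{\ell b}\le k$. The number of samples is
$$mn_0=O_\eta\!\left(\frac{d^{1+\eta/2}\log^2d\,\log(2/\delta)}{\varepsilon^2\log k}\right),$$
which gives the stated bound. The time is polynomial because $2^\ell\le d^c$. ∎

### B.2 Lower Bound

Draw the biases $\mu$ uniformly from $[0,1]^d$, and let $X$ be the vector of head counts. Define $U:L^2(X)\to L^2(\mu)$ by $Uq=\mathbb E[q(X)\mid\mu]$. Then $U=U_1^{\otimes d}$, where the one-coin operator $U_1$ is a contraction.

**Claim B.1.** *Let $I\subseteq[1/8,7/8]$ be an interval of length $2\varepsilon$, where $\varepsilon\le1/16$, and let $j_0=\lfloor1/(12\varepsilon)\rfloor$. Then*
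$$\|1_IU_1\|_{\mathrm{op}}^2\le1-\kappa,\qquad\text{where }\ \kappa=\tfrac14\min\{1,j_0^2/(4n)\}.$$

Let $q_z(X)$ be the probability of output $z$ given the counts. It does not depend on $\mu$. Only countably many $q_z$ are nonzero, and $\sum_zq_z^2\le1$. By Cauchy–Schwarz, for every $\mu$,
$$\frac14\le\Big(\sum_{z\in\mathcal L_\mu}Uq_z(\mu)\Big)^2\le k\sum_{z:\,\|z-\mu\|_\infty\le\varepsilon}Uq_z(\mu)^2 .$$

Integrate over those $\mu$ with at least $d/2$ coordinates in $[1/4,3/4]$. This set has measure at least $1/2$. For each $z$ that contributes, the cube $Q_z=z+[-\varepsilon,\varepsilon]^d$ has at least $d/2$ factors contained in $[1/8,7/8]$. Operator norms multiply under tensor products, so
$$\frac18\le k\sum_{z\text{ contributing}}\|1_{Q_z}Uq_z\|_{L^2}^2\le k(1-\kappa)^{d/2}\sum_z\mathbb Eq_z^2\le ke^{-\kappa d/2}.$$
Hence $\min\{1,j_0^2/(4n)\}\le8\ln(8k)/d<1$. It follows that $n\ge j_0^2d/(32\ln(8k))$, and $j_0\ge1/(24\varepsilon)$. ∎

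## Appendix C. Proof of Theorem 3.2

Use the soft rounding of Appendix A.1 with $\rho=\delta/4$ and
$$L=\min\Big\{\Big\lfloor\frac{\log k}{c'\log d}\Big\rfloor,\ 64+\big\lceil\sqrt{\log d}\,\big\rceil\Big\}.$$
By (3), we can choose $c'$, depending only on $\delta$, so that
$$\ell\ln2+\ln(N+1)\le(\delta/8)\ln k .$$
Taking $c_\delta\ge64c'$ ensures $L\ge64$. By (2), $\Gamma=O_\delta(2^{c_\delta\log^3d/\log^2k})$ once $c_\delta$ is large enough.

Let $S$ denote all $nd$ tosses, let $\bar S$ be the empirical mean, and put $\Delta=\varepsilon/2$. Draw a private seed $s$, and then draw $Z\sim p_s(\bar S/\Delta)$. If $Z=(a,z)$, output $\Delta z$. Measuring entropy in nats,
$$H(Z)\le H(s)+H(Z\mid S,s)+I(S;Z\mid s)\le\frac\delta8\ln k+I(S;Z\mid s).$$

For independent bits with arbitrary biases and any real function $F$,
$$\operatorname{Ent}(F^2)\le\frac12\sum_i\mathbb E\big(F(S^{i\leftarrow1})-F(S^{i\leftarrow0})\big)^2 .$$
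This follows from tensorization of entropy and the two-point logarithmic Sobolev inequality [25, Chapters 4 and 5]. For bias $p$, the constant in the latter is $\frac{p(1-p)}{1-2p}\ln\frac{1-p}p\le\frac12$.

Apply this inequality to every entry of $\Psi_s(\bar S/\Delta)$. Changing one toss moves the argument by $1/(n\Delta)$. Claim A.4 therefore gives
$$I(S;Z\mid s)=\mathbb E_s\sum_\omega\operatorname{Ent}(\Psi_{s,\omega}^2)\le\frac{nd}2\cdot\frac\Gamma{(n\Delta)^2}=\frac{2\Gamma d}{n\varepsilon^2}.$$
For the stated $n$, this is at most $(\delta/8)\ln k$. So $H(Z)\le(\delta/4)\ln k$.

Call a value of $Z$ *heavy* if its probability is at least $1/k$. There are at most $k$ heavy values. Let the list consist of the $\varepsilon$-accurate outputs that come from them. There are four ways to miss the list, and each has probability at most $\delta/4$:

1. $Z$ is not heavy. This is bounded by Markov's inequality applied to $-\ln\Pr[Z]$.
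2. $Z=\bot$. This is bounded by (2).
3. $\|\bar S-\mu\|_\infty>\Delta$. This is bounded by Hoeffding's inequality, since $n\ge C\log(d/\delta)/\varepsilon^2$.
4. The implemented draw from $\tilde p_s$ differs from $Z$ under an optimal coupling. This is bounded by Claim A.5.

Claim A.5 also gives the running time. When $\log k\ge\log^{3/2}d$, we have $L=\Theta_\delta(\sqrt{\log d})$, so rounding takes time $d^{1+o(1)}$. Optimality follows from Appendix B.2. ∎

## Appendix D. Proof of Corollary 4.1

Output $\Delta R_s(\bar X/\Delta)$, where $\bar X$ is the empirical mean, $\Delta=\varepsilon/2$, and Theorem 2.1 is applied with parameter $\rho/2$. Two independent empirical means have expected Euclidean distance at most $\sqrt{d/n}$. The two runs therefore disagree with probability at most
$$\frac{C(2d/\rho)^{C/L^2}}{\Delta}\sqrt{\frac dn}+\frac\rho2 .$$
Hoeffding's inequality gives accuracy when $n\ge C\log(d/\delta)/\varepsilon^2$. Take $L=O(\eta^{-1/2})$ for the first bound and $L=64+\lceil\sqrt{\log(d/\rho)}\rceil$ for the second.

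For the converse, Lemma B.1 turns any such family into a list-replicable estimator with list size $2^\ell$ and arbitrarily small $\varepsilon$ and $\delta$. The lower bound of [3] then gives $2^\ell\ge d+1$. ∎

## Appendix E. Proof of Claims

There are finitely many seeds, and all functions below are Lipschitz. Along a given line, we may therefore work at a parameter $\tau$ where all of them are differentiable. We use three standard facts.

- A nonnegative function has derivative zero wherever it vanishes and is differentiable.
- A Lipschitz function has derivative zero almost everywhere on the preimage of a countable set.
- The derivative of $\chi/\|\chi\|$ has norm at most $\|\dot\chi\|/\|\chi\|$.

### E.1 Proof of Claim A.1

Let $\psi$ and $\psi'$ be the amplitude vectors of the two halves. Unit vectors are orthogonal to their derivatives, so
$$\Big\|\frac d{d\tau}(\psi\otimes\psi')\Big\|^2=\|\dot\psi\|^2+\|\dot\psi'\|^2 .$$
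The expectation is at most $\Gamma\|v_1\|^2+\Gamma\|v_2\|^2=\Gamma\|v\|^2$, where $v_1,v_2$ are the halves of $v$. Replacing a group of entries by their norm is 1-Lipschitz and preserves the total norm. The new failure mass is at most $\psi_\bot^2+\psi_\bot'^2$. A pair has positive amplitude only when both members do, so its label is locally constant there. ∎

### E.2 Proof of Claim A.2

Each $\varphi_{aj}$ is a Lipschitz function of $\psi_a$, and $\|\chi\|^2\ge\gamma$. So the new amplitude map is Lipschitz. If $\chi_j>0$, then the winner $a$ is unique, remains the winner nearby, and has $\psi_a>0$. Its label is thus locally constant.

Fix the old seed and the point on the line. Expectations below are over $\alpha$ and $\beta$. Within each column $(t_{aj})_a$, the entries are pairwise independent. The columns are 3-wise independent.

**Single coefficients.** If $\varphi_{aj}>0$, then $1<2^{t_{aj}}\gamma\psi_a^2<K$. Summing a geometric series for the first bound below, we get
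$$\Pr[\varphi_{aj}>0]\le2\gamma\psi_a^2,\qquad \varphi_{aj}^2\le\frac K{\gamma M}=\gamma^4.\tag{4}$$

We also have
$$\mathbb E\varphi_{aj}^2=\frac{\psi_a^2}M\sum_{t=1}^Tg(t+y_a)^2 .$$
Terms with $t\le0$ vanish because $y_a<0$. Terms with $t>T$ vanish when $\psi_a^2\ge K2^{-T}/\gamma$. The colors that violate this condition have total mass at most $NK2^{-T}/\gamma\le\gamma$. By (1),
$$\frac{1-\psi_\bot^2-\gamma}M\le\sum_a\mathbb E\varphi_{aj}^2\le\frac1M.\tag{5}$$

When $\psi_a>0$ and $y_a\notin\mathbb Z$, differentiation gives
$$\dot\varphi_{aj}=\sqrt{2^{t_{aj}}/M}\,\Big(g+\frac2{\ln2}g'\Big)(t_{aj}+y_a)\,\dot\psi_a .$$
In the remaining cases both derivatives vanish almost everywhere. The cross term in the square sums to zero by (1), and so
$$\mathbb E\dot\varphi_{aj}^2\le\Big(1+\frac{4\pi^2}{L^2\ln^22}\Big)\frac{\dot\psi_a^2}M\le\Big(1+\frac{83}{L^2}\Big)\frac{\dot\psi_a^2}M.\tag{6}$$

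**Collisions.** Let $O_{aj}$ indicate that $\varphi_{a'j}>0$ for some $a'\ne a$. By (4) and pairwise independence, $\mathbb E[O_{aj}\mid t_{aj}]\le2\gamma$.

If at most one coefficient in column $j$ is positive, then $\chi_j$ and its derivative agree with that coefficient and its derivative, or are both zero. Otherwise every $O_{aj}$ equals one, and $\dot\chi_j$ is either zero or the difference of the derivatives of two distinct coefficients. In all cases,
$$\sum_a(1-O_{aj})\varphi_{aj}^2\le\chi_j^2\le\max_a\varphi_{aj}^2,\qquad \dot\chi_j^2\le\sum_a(1+O_{aj})\dot\varphi_{aj}^2 .$$
Combining these with (4)–(6) yields $\chi_j^2\le\gamma^4$ and
$$\frac{1-\psi_\bot^2-3\gamma}M\le\mathbb E\chi_j^2\le\frac1M,\qquad \mathbb E\dot\chi_j^2\le(1+2\gamma)\Big(1+\frac{83}{L^2}\Big)\frac1M\sum_a\dot\psi_a^2.\tag{7}$$

**Normalization.** Let $W=\|\chi\|^2$, and condition on column $j$. The other columns keep their distributions and remain pairwise independent. By (7) and $1/M\le\gamma$, the variable $W-\chi_j^2$ has conditional mean at least $1-3\gamma$. Its conditional variance is at most $\sum_i\mathbb E\chi_i^4\le\gamma^4$.

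Chebyshev's inequality shows that $W<1-4\gamma$ with conditional probability at most $\gamma^2$. Since $W\ge\gamma$ always,
$$\mathbb E[1/W\mid\text{column }j]\le\frac1{1-4\gamma}+\gamma\le1+6\gamma.\tag{8}$$

The derivative $\dot\chi_j$ depends only on column $j$. Also $\dot\chi_\bot$ does not depend on the new randomness, and $|\dot\chi_\bot|\le|\dot\psi_\bot|$. By (7) and (8),
$$\mathbb E\frac{\|\dot\chi\|^2}W\le(1+6\gamma)(1+2\gamma)\Big(1+\frac{83}{L^2}\Big)\|\dot\psi\|^2\le\Big(1+\frac{84}{L^2}\Big)\|\dot\psi\|^2 .$$
The expected failure mass is $(\psi_\bot^2+\gamma)\,\mathbb E[1/W]\le(1+6\gamma)(\psi_\bot^2+\gamma)$. Averaging over the old seed completes the proof. ∎

### E.3 Proof of Claim A.3

Pad the seed to even length. The Margulis–Gabber–Galil graphs on $\mathbb Z_m^2$ are 8-regular and have neighbors computable in time polynomial in $\log m$. Their nontrivial normalized eigenvalues are at most $5\sqrt2/8$ in absolute value [22, Section 8]. A power of order $O(L)$ gives the required expander. The $D$ pairwise independent edge indices cost $O(L)$ bits.

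Each $s_i$ is uniform. Stacking the vectors $\psi^{s_i}/\sqrt D$ therefore gives a unit vector with energy at most $\Gamma$. The map from this vector to $\chi$ is 1-Lipschitz, and
$$\|\chi\|^2=1-u^2+(u-1/L)_+^2\ge1-2/L .$$
This proves the energy bound. Labels remain locally constant where their amplitudes are positive.

Fix $x$, and call a seed *bad* if $\psi_\bot(x)^2>1/D$. Bad seeds have density $\pi_0\le Df$. If at most one $s_i$ is bad, then $u^2\le2/D=1/L^2$, so the new failure mass is zero.

Let $\mathsf A$ be the normalized adjacency operator. For $i\ne i'$, both $s_i$ and $s_{i'}$ are bad with probability
$$\mathbb E(\mathsf A1_{\rm bad})^2\le\pi_0^2+K^{-4}\pi_0 .$$
A union bound over pairs bounds the new failure by
$$(D^4f+D^3K^{-4})f\le2K^{-3}f\le f/K^2 .\qquad∎$$

### E.4 Proof of Claim A.4

Consider the segment from $x$ to $y$. The entry of $\Psi_s$ indexed by $(a,z)$ is $\psi_a1\{z_a=z\}$, and only finitely many such entries are nonzero on the segment. The label $z_a$ can change only where $\psi_a=0$. Each entry is therefore Lipschitz, and $\|\dot\Psi_s\|=\|\dot\psi\|$ almost everywhere. Hence
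$$\mathbb E_s\|\Psi_s(x)-\Psi_s(y)\|^2\le\int_0^1\mathbb E_s\|\dot\psi\|^2\,d\tau\le\Gamma\|x-y\|^2.\qquad∎$$

### E.5 Proof of Claim A.5

The recursion has depth $O(\log(d/\rho))$ and visits $O(dD^\nu)$ nodes. Each node performs a number of arithmetic, finite-field and elementary-function operations that is polynomial in $K$ and $N$. Labels are stored as pointers to the children. We have
$$D^\nu\le2^{O(L)}(d/\rho)^{O(\log L/L)},$$
and a bound of this form also absorbs any polynomial in $L$ and $\log(d/\rho)$. It remains to show that $O(L\log(d/\rho))$ bits of precision suffice.

**Amplitudes.** Near the unit sphere, each operation is $2^{O(L)}$-Lipschitz in the amplitude vectors of its children. For subsampling this follows from $T=O(L)$ and $W\ge\gamma$. For any fixed $C'$, the stated precision therefore makes the error in every amplitude and every $\varphi_{aj}$ at most $(d/\rho)^{-C'L}$.

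**Labels.** Suppose a color has amplitude $\xi$. In a merge or a repair, its parents have amplitude at least $\xi$. In subsampling, its winner leads by at least $\xi\sqrt\gamma$ and has amplitude at least $2^{-O(L)}\xi$.

Consequently, if a root color has amplitude at least $\rho/(10N)$, every comparison that determines its label has margin at least $(d/\rho)^{-O(L)}$. For large $C'$ these comparisons are all decided correctly. Leaf labels are computed exactly. The remaining root colors have total mass at most $\rho^2/(100N)$.

Every computed label is a concatenation of leaf labels, so it is within distance $1$ of $x$ in $\ell_\infty$. Finally, subtract the numerical error bound from each color's computed mass, round down to a nonnegative multiple of $1/B$, and assign the remainder to $\bot$. For a suitable $B=O(N/\rho)$, the total $\ell_1$ error is at most $\rho$. ∎

### E.6 Proof of Claim B.1

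We use two classical results. Let $P_j$ be the Legendre polynomials, and let $e_j(x)=\sqrt{2j+1}\,P_j(2x-1)$ be the corresponding orthonormal basis of $L^2[0,1]$.

First, $U_1U_1^*$ is the Bernstein–Durrmeyer operator. By [23], it has eigenfunctions $e_j$ and eigenvalues
$$\lambda_j=\prod_{i=1}^j\frac{n+1-i}{n+1+i}\quad(j\le n),\qquad\lambda_j=0\quad(j>n).$$
These are nonincreasing in $j$ and satisfy $\lambda_j\le e^{-j^2/(4n)}$.

Second, Bernstein's inequality [24, Theorem 7.3.3] states that $P_j(\cos\vartheta)^2\le2/(\pi j\sin\vartheta)$ for $j\ge1$. It gives $e_j^2\le3$ on $[1/8,7/8]$ for all $j$.

Let $F$ be a unit vector of $L^2[0,1]$ supported on $I$. By Cauchy–Schwarz,
$$\sum_{j<j_0}\langle F,e_j\rangle^2\le6\varepsilon j_0\le\frac12 .$$
Therefore
$$\langle F,U_1U_1^*F\rangle\le1-\frac{1-\lambda_{j_0}}2\le1-\frac14\min\Big\{1,\frac{j_0^2}{4n}\Big\}.$$
The supremum of the left side over such $F$ is $\|1_IU_1\|_{\mathrm{op}}^2$. ∎
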